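\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\el}{el}

\title{Invariant Sum-Product Networks Are Universal\\ Below the Dimension of the Orbit Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum-product network of Kicki, Ozay and Skrzypczy\'nski takes $n$ vectors in $\R^d$ and is invariant to a permutation group $G\le S_n$. Its universality theorem asks for one channel per generator of the invariant ring. Later results on separating invariants reduce this to $2nd$ channels, and no argument that separates orbits can use fewer than $nd$. We pass this barrier with an encoder that depends on the target. For $G=S_n$, the unmodified network is universal with $O(nd\log\log n/\log n)$ channels. For every $G$, the output perceptron needs only four inputs, each a sum of channels whose number is independent of the target and of the accuracy. One such input is never enough. We also show that some groups, including $S_{n-1}\le S_n$, need a number of channels of order $nd$.
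\end{abstract}

\section{Introduction}

Many networks for symmetric data first compute an invariant latent vector and then pass it to a perceptron \citep{zaheer,yarotsky}. A basic question about such a design is how long the latent vector must be for the network to approximate every continuous invariant function.

\citet{kicki} proposed a network of this kind for an arbitrary group $G\le S_n$ that permutes $n$ vectors in $\R^d$. Each of its $n_{mid}$ latent coordinates, which we call channels, is a product of $n$ learned functions summed over the group. Their main result is universality for $n_{mid}\ge N_{inv}$, where $N_{inv}$ is the size of a generating set of polynomial invariants. The separation theorem of \citet{cahill} implies that $n_{mid}=2nd$ is enough. In both arguments the latent vector determines the orbit of the input. By invariance of domain, any such vector has at least $nd$ coordinates.

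The simplest example is a symmetric function of $n$ real numbers. Here $N_{inv}=n$, orbit separation needs $n$ coordinates, and Deep Sets need $n$ coordinates even when the encoder is fitted to the target \citep{wagstaff}. We show that the sum-product network needs only $O(n\log\log n/\log n)$.

Our aim is to prove universality without separating orbits. On most inputs, our encoder reports an integer that names a small box containing the input, and the perceptron looks up the target value in a table. The difficulty lies at the walls between boxes, where many such integers get mixed. We place each wall so that its position along a single input coordinate spells out the name of its box. Near a wall the encoder can then read the table itself, and it reports the target value instead. The remaining sections are as follows.
\begin{enumerate}
\item Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:arch} defines the network.
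\item Section~\ref{sec:univ} states two universality results: $o(nd)$ channels for $S_n$, and four sums of channels for every $G$.
\item Section~\ref{sec:clock} gives the construction common to both. Sections~\ref{sec:allG} and~\ref{sec:Sn} complete the proofs.
\item Section~\ref{sec:lower} proves lower bounds.
\item Section~\ref{sec:conc} discusses limitations and open cases.
\end{enumerate}

\section{Related Work}
\label{sec:rw}

\citet{yarotsky} obtained universal invariant networks from generating sets of polynomial invariants, and \citet{maron} obtained them from tensors of high order. The theorem of \citet{kicki} builds on the first approach. \citet{dym} showed that $2nd+1$ generic members of a suitable family of invariants already separate orbits. For finite groups, \citet{cahill} achieved $2nd$ with max filters. Max filters are limits of rescaled logarithms of channels, so this bound applies to the sum-product network. It is the best general bound for that network that we know.

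Encoders that depend on the target have mainly been studied through lower bounds. For Deep Sets, \citet{wagstaff} proved that latent dimension $n$ is necessary when $d=1$. \citet{syed} proved the lower bound $d(n-1)$ for all $d$, as well as lower bounds for Janossy pooling. They also observe that the known universality constructions in their setting use a fixed encoder, apart from the trivial one whose encoder is an arbitrary function of all $n$ vectors. Our lower bound on the number of channels adapts their Borsuk--Ulam argument.

Two ingredients of our upper bounds come from elsewhere. Shifted staircase functions and numerical names for boxes go back to the superposition theorem of \citet{kolmogorov}. That theorem uses $2nd+1$ inner sums, and this number is optimal for exact superpositions of its form \citep{sternfeld}. The fact that a sum of powers, padded with a linear factor, is a limit of differences of two products of linear forms is due to \citet{kumar} over $\mathbb C$. Lemma~\ref{lem:pack} is a real version of it. To our knowledge, the placement of walls in Section~\ref{sec:clock} and its realization by permanents in Section~\ref{sec:Sn} are new.

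\section{Narrow $G$-invariant Networks}

\subsection{Network Architecture}
\label{sec:arch}

Let $n\ge2$, $I=[0,1]^d$ and $X=I^n$. An input $x\in X$ is a matrix with rows $x_1,\dots,x_n$, and $gx$ denotes the matrix with rows $x_{g(1)},\dots,x_{g(n)}$. A \emph{channel} is a function
\begin{equation}
\label{eq:channel}
x\longmapsto\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)}),\qquad \phi_1,\dots,\phi_n\in C(I).
\end{equation}
The network of \citet{kicki} is $\Gamma=f_{out}\circ E$, where the $n_{mid}$ coordinates of $E$ are channels. Let $M(G,d)$ be the least $n_{mid}$ for which these functions are uniformly dense in the continuous $G$-invariant functions $X\to\R$.

Working on $X$ loses nothing. Any compact set of inputs can be rescaled into $X$. A continuous function on it that agrees on points of the same orbit extends to an invariant function on $X$, by the Tietze theorem on $X/G$.

We allow $\phi_j$ and $f_{out}$ to be arbitrary continuous functions. Since $f_{out}$ is uniformly continuous on a compact neighborhood of $E(X)$, the following theorem lets us replace all of them by perceptrons without changing $n_{mid}$.

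\begin{theorem}[see \citealp{pinkus}]
For every continuous non-polynomial activation, networks with one hidden layer are dense in $C(\R^k)$ for uniform convergence on compact sets.
\end{theorem}

Let $X'\subset X$ be compact. A function on $X'$ has \emph{type $(M,R)$} if it is a uniform limit of functions $f_{out}\circ E$, where $f_{out}\in C(\R^M)$ and each of the $M$ coordinates of $E$ is a sum of at most $R$ channels. This corresponds to a network with $n_{mid}=MR$ whose output perceptron has a first weight matrix of rank at most $M$. We say \emph{width $M$} for type $(M,1)$. We use three simple facts throughout.
\begin{itemize}
\item A uniform limit of functions of type $(M,R)$ has type $(M,R)$.
\item If $F_i$ has type $(M_i,R)$ and $h$ is continuous on the range of $(F_1,\dots,F_k)$, then $h(F_1,\dots,F_k)$ has type $(\sum_iM_i,R)$. To see this, extend $h$ continuously to $\R^k$.
\item For $u\in C(I)$, the sum $\sum_iu(x_i)$ has width $1$. Indeed, $\phi_j=e^u$ gives the channel $|G|\exp\sum_iu(x_i)$.
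\end{itemize}

The bound that we improve comes from the next theorem.

\begin{theorem}[\citealp{cahill}, Corollary 13]
For a finite group $G\le O(D)$ and generic $z_1,\dots,z_{2D}\in\R^D$, the functions $x\mapsto\max_{g\in G}z_k\cdot gx$ separate the orbits of $G$.
\end{theorem}

For our action, each of these maxima is the uniform limit of $\lambda^{-1}\log\sum_g\exp(\lambda z_k\cdot gx)$, so it has width $1$. By compactness, every continuous invariant on $X$ is a continuous function of the maxima. Hence
\begin{equation}
\label{eq:2nd}
M(G,d)\le2nd .
\end{equation}

\subsection{The Universality of Narrow Networks}
\label{sec:univ}

\begin{proposition}
\label{prop:Sn}
There is an absolute constant $\kappa$ such that, for all integers $d,t\ge1$ and $n\ge(2t)^{\kappa t}$,
\[
M(S_n,d)\le34\bigl(\lfloor nd/t\rfloor+1\bigr).
\]
Consequently, for $n\ge3$ and with an absolute implied constant,
\[
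M(S_n,d)=O\!\left(nd\,\frac{\log\log n}{\log n}\right).
\]
\end{proposition}

Proposition~\ref{prop:lower} will show that some other groups need a number of channels of order $nd$. However, the dimension of the vector read by the perceptron can be reduced for every group.

\begin{proposition}
\label{prop:allG}
For every $G\le S_n$, every continuous $G$-invariant function $f:X\to\R$ has type
\[
\bigl(4,\ (nd+1)2^{nd+2}\bigr).
\]
For each integer $t\ge1$, it also has type $\bigl(5(\lfloor nd/t\rfloor+1),\ (t+1)2^{t+2}\bigr)$.
\end{proposition}

For example, fix $0<\delta\le1$ and take $t=\lceil\delta\log_2(nd)\rceil$. This gives $O_\delta(nd/\log(nd))$ perceptron inputs, formed from $O((nd)^{1+\delta})$ channels in total.

\subsection{Codes and Clocks}
\label{sec:clock}

Fix a continuous invariant $f$, an accuracy $\epsilon>0$ and an integer $t\ge1$. Put $J=\lfloor nd/t\rfloor+1$. Choose $N$ such that $|f(x)-f(x')|\le\epsilon$ whenever $\|x-x'\|_\infty\le1/N$.

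\paragraph{Patches.}
Inside each interval $(\frac{k-1}N,\frac kN)$, $1\le k\le N$, choose $J$ disjoint closed intervals, called \emph{zones}, and label them $\gamma=1,\dots,J$. All chosen intervals have positive length. Take continuous functions $\theta_\gamma:[0,1]\to[0,1]$ with disjoint supports such that $\theta_\gamma=1$ on the zones labeled $\gamma$. Define
\[
L_\gamma(x)=\sum_{i=1}^n\sum_{l=1}^d\theta_\gamma(x_{il}),\qquad X_\gamma=\{x\in X:L_\gamma(x)\le t\}.
\]
A matrix in $X_\gamma$ has at most $t$ entries in zones labeled $\gamma$.

\begin{lemma}
\label{lem:glue}
Suppose that on each $X_\gamma$ some function of type $(M,R)$ is within $2\epsilon$ of $f$. Then on $X$ some function of type $((M+1)J,R)$ is within $3\epsilon$ of $f$.
\end{lemma}

\begin{proof}
Choose networks $F_\gamma$, each using $M$ sums of at most $R$ channels, with $|F_\gamma-f|\le3\epsilon$ on $X_\gamma$. They are defined on all of $X$. Since $\sum_\gamma L_\gamma\le nd<Jt$, at every point some $L_\gamma$ is less than $t$. The function
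\[
\frac{\sum_\gamma(t-L_\gamma)_+F_\gamma}{\sum_\gamma(t-L_\gamma)_+}
\]
is therefore well defined and within $3\epsilon$ of $f$. Each $L_\gamma$ has width $1$.
\end{proof}

From now on $\gamma$ is fixed, and only its zones are considered.

\paragraph{Codes.}
We need a continuous invariant function $c:[0,N]^{n\times d}\to[1,C]$ that takes integer values on integer matrices and separates their orbits. For a row $\alpha\in[0,N]^d$, let $b(\alpha)=\sum_l(N+1)^{l-1}\alpha_l$. We use one of two choices:
\begin{align}
c(a)&=\max_{g\in G}\Psi(ga),&\Psi(a)&=1+\sum_{j=1}^n(N+1)^{d(j-1)}b(a_j)&&\text{(any $G$)},\label{eq:codeG}\\
c(a)&=\sum_{i=1}^n\psi(a_i),&\psi(\alpha)&=(n+1)^{b(\alpha)}&&\text{($G=S_n$)}.\label{eq:codeS}
\end{align}
Both separate integer orbits by uniqueness of digit expansions. We take $C=\max c$, which is attained at the matrix with all entries equal to $N$. Fix a bounded continuous \emph{table} $T:\R\to\R$ such that
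\[
T=f(a/N)\quad\text{on }[c(a)-\tfrac13,\,c(a)+\tfrac13]\qquad\text{for every integer matrix }a .
\]

\paragraph{Clocks.}
In the interior of each zone choose a closed interval, its \emph{core}. In each core choose $t+1$ disjoint closed \emph{windows}, labeled $q=0,\dots,t$. In the interior of each window choose a closed interval, its \emph{jump}. Define the following continuous functions on $[0,1]$.
\begin{itemize}
\item The staircase $a_q$ starts at $0$, rises linearly by $1$ across each jump labeled $q$, and is constant between these jumps.
\item The clock $\tau_q$ takes values in $[0,C+1]$. It is $0$ outside the windows labeled $q$, and it is $C+1$ on their jumps.
\item The cutoff $\chi$ takes values in $[0,1]$. It is $0$ on the cores and $1$ outside the zones.
\end{itemize}
On rows and matrices, $a_q$ acts entrywise and $\tau_q$ denotes the maximum over the entries. On a row, $\chi$ denotes the product over the entries. Put
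\[
c_q(x)=c(a_q(x)),\qquad s_q(x)=c_q(x)-\tau_q(x).
\]
The walls mentioned in the introduction are the sets $\{s_q=0\}$.

For $x\in X_\gamma$, some label $q$ has no entry of $x$ in its windows. Thus
\begin{equation}
\label{eq:some}
\max_qs_q(x)\ge1 .
\end{equation}
If $\tau_q(x)<C+1$, then no entry lies in a jump labeled $q$. In that case $a_q(x)$ is an integer matrix and $\|x-a_q(x)/N\|_\infty\le1/N$. It follows that
\begin{equation}
\label{eq:table}
s_q\ge-\tfrac13\ \Longrightarrow\ |T(c_q)-f|\le\epsilon,
\qquad\quad
|s_q|\le\tfrac13\ \Longrightarrow\ |T(\tau_q)-f|\le\epsilon .
\end{equation}
The second implication is the point of the construction: near a wall, the clock alone determines the target to within $\epsilon$.

\paragraph{Decoding.}
For $r=0,\dots,2t+1$, write $q=\lfloor r/2\rfloor$ and $\sigma_r=s_q+o_r$, where $o_r=0$ for even $r$ and $o_r=\frac13$ for odd $r$. Nonnegative functions $w_0,\dots,w_{2t+1}$ on $X_\gamma$ with $W=\sum_rw_r>0$ are called \emph{$\eta$-sharp} if, at every point,
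\begin{equation}
\label{eq:sharp}
\sigma_r\le0\ \Longrightarrow\ w_r\le\eta W,
\qquad\quad
\sigma_r\ge\tfrac13\ \Longrightarrow\ w_{r'}\le\eta W\ \text{ for all }r'>r .
\end{equation}
Given such weights, define a latent vector and a decoder by
\begin{gather}
Y=\Bigl(\sum_qw_{2q},\ \sum_qw_{2q}c_q,\ \sum_qw_{2q+1},\ \sum_qw_{2q+1}T(\tau_q)\Bigr),\label{eq:Y}\\
\rho(Y)=\frac{Y_1T(Y_2/Y_1)+Y_4}{Y_1+Y_3}.\nonumber
\end{gather}
The term $Y_1T(Y_2/Y_1)$ is read as $0$ when $Y_1=0$. Since $T$ is bounded, $\rho$ is continuous on $\{Y_1+Y_3>0\}$. It is unchanged when $Y$ is multiplied by a positive number.

\begin{lemma}
\label{lem:decode}
There is $\eta\in(0,1)$, depending only on $t,C,T,\epsilon$, with the following property. If the weights are $\eta$-sharp, $x\in X_\gamma$, and $\|\tilde Y-Y(x)\|_\infty\le\eta W(x)$, then $\tilde Y_1+\tilde Y_3>0$ and $|\rho(\tilde Y)-f(x)|\le2\epsilon$.
\end{lemma}

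\begin{proof}
Rescale so that $W(x)=1$. By \eqref{eq:some}, there is a least $q$ with $s_q(x)\ge0$. Call an index $r$ \emph{correct} if $r=2q$, or if $r=2q'+1$ with $|s_{q'}(x)|\le\frac13$. Every incorrect $r$ has $w_r(x)\le\eta$, by \eqref{eq:sharp} and the following cases.
\begin{itemize}
\item If $r<2q$, then $\sigma_r<0$.
\item If $r=2q+1$, then $\sigma_{2q}>\frac13$.
\item If $r>2q+1$, we use $\sigma_{2q+1}\ge\frac13$.
\end{itemize}
Let $Y^*$ be $Y(x)$ with the incorrect terms deleted. For small $\eta$, both $Y^*$ and $\tilde Y$ lie in the compact set
\[
\{Y_1+Y_3\ge\tfrac12,\ \|Y\|_\infty\le C+\|T\|_\infty+1\},
\]
and they differ by at most $(2t+3)(C+\|T\|_\infty)\eta$ in each coordinate.

Only one even index is correct. Hence $\rho(Y^*)$ is a convex combination of $T(c_q)$ and of values $T(\tau_{q'})$ with $|s_{q'}|\le\frac13$. By \eqref{eq:table}, it is within $\epsilon$ of $f(x)$. Uniform continuity of $\rho$ on the compact set finishes the proof.
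\end{proof}

We fix this $\eta$. We also record two elementary limits. For continuous $h$, a fixed number of arguments $\xi_i$, and uniformly while these arguments stay in a compact interval,
\begin{equation}
\label{eq:limits}
h(\max_i\xi_i)=\lim_{\beta\to\infty}\frac{\sum_ie^{\beta\xi_i}h(\xi_i)}{\sum_ie^{\beta\xi_i}},
\qquad\quad
\sum_i\xi_i=\lim_{\delta\to0}\frac{\prod_ie^{\delta\xi_i}-1}{\delta}.
\end{equation}

\subsection{Four Latent Coordinates for an Arbitrary Subgroup}
\label{sec:allG}

\begin{proof}[Proof of Proposition~\ref{prop:allG}]
Use the code \eqref{eq:codeG}. The function $\Psi_q=\Psi\circ a_q$ is a sum of functions of single rows. For $\lambda_r>0$ and $q=\lfloor r/2\rfloor$, the function
\[
A_r(x)=\sum_{g\in G}e^{\lambda_r\Psi_q(gx)}
\]
is therefore a channel. Put $w_r=A_r\exp(\lambda_r(o_r-\frac16-\tau_q))$. Then
\[
e^{\lambda_r(\sigma_r-1/6)}\le w_r\le|G|\,e^{\lambda_r(\sigma_r-1/6)},
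\]
and $W\ge1$ by \eqref{eq:some}. Choose $\lambda_{2t+1},\lambda_{2t},\dots,\lambda_0$, in this order, so large that
\[
|G|e^{-\lambda_r/6}\le\eta,\qquad
\eta e^{\lambda_r/6}\ge\|w_{r'}\|_\infty\ \text{ for all }r'>r,\qquad
\lambda_r\ge2|G|/\eta .
\]
The first two conditions make the weights $\eta$-sharp.

Let $A_r'$ be the derivative of $A_r$ with respect to $\lambda_r$, and let $\xi_g=c_q(x)-\Psi_q(gx)\ge0$. The third condition gives
\[
0\le c_qA_r-A_r'=e^{\lambda_rc_q}\sum_g\xi_ge^{-\lambda_r\xi_g}\le\frac{|G|}{\lambda_r}A_r\le\frac\eta2A_r .
\]
Approximating $A'_r$ uniformly by a difference quotient, we obtain a sum of two channels that is within $\eta A_r$ of $c_qA_r$. Substitute it for $c_qA_r$ in the second coordinate of \eqref{eq:Y}, and call the resulting vector $\tilde Y$. Lemma~\ref{lem:decode} gives $|\rho(\tilde Y)-f|\le2\epsilon$ on $X_\gamma$.

Each coordinate of $\tilde Y$ has the form $\sum_{q=0}^tB_qh_q(\tau_q)$, where $B_q$ is a sum of at most two channels and $h_q$ is continuous. Apply the first limit in \eqref{eq:limits} to the numbers $\tau_q(x_i)$, and then the second limit to its numerator and denominator. This approximates $h_q(\tau_q)$ uniformly by a quotient $P_q/Q_q$, in which $P_q$ and $Q_q>0$ are linear combinations of two products of the form $\prod_i\zeta(x_i)$. The same $Q_q$ can be used in all four coordinates.

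Multiplying the four approximations by $\prod_qQ_q$ leaves the value of $\rho$ unchanged. Each coordinate becomes
\[
\sum_{q=0}^tB_qP_q\prod_{q'\ne q}Q_{q'} .
\]
A channel multiplied by $\prod_i\zeta(x_i)$ is again a channel, with $\zeta\phi_j$ in place of $\phi_j$. So this expression is a sum of at most $R=(t+1)2^{t+2}$ channels, and $\rho(\tilde Y)$ has type $(4,R)$ on $X_\gamma$.

For $t=nd$ we have $X_\gamma=X$, which gives the first claim as $\epsilon\to0$. The second follows in the same way from Lemma~\ref{lem:glue}.
\end{proof}

\subsection{A Sublinear Number of Channels for the Symmetric Group}
\label{sec:Sn}

Now let $G=S_n$, so that a channel is a permanent, and use the code \eqref{eq:codeS}. We must compute $Y$ from a bounded number of channels. We first express it through short arithmetic formulas, and then show that each formula needs only four permanents.

Put $K=\lfloor n/4\rfloor$ and $H=K+t$, and assume $H\le n/2$. For $a\in[0,N]^{n\times d}$, let $u^+(a)$ be the sum of the $H$ largest numbers $\psi(a_i)$, and $u^-(a)$ the sum of the $H$ smallest. Let $v^\pm=c-u^\pm$. Write $u_q^\pm$, $v_q^\pm$ and $\psi_q$ for the compositions of these functions with $a_q$.

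An \emph{admissible formula} is an expression tree with operations $+,-,\times,\div$ whose leaves have the forms
\begin{equation}
\label{eq:leaves}
u_q^\pm,\qquad e^{\lambda v_q^\pm},\qquad c_q-c_0,\qquad h(\tau_q).
\end{equation}
One sign and one real $\lambda$ are used throughout the formula. The label $q$ and the continuous function $h$ may vary from leaf to leaf. We require every divisor to be positive for all real values of $u_q^\pm$, $v_q^\pm$, $c_q-c_0$ and all $\tau_q\in[0,C+1]$.

\begin{lemma}
\label{lem:formula}
There are $\eta$-sharp weights for which
\[
Y=Y^++Y^-+\bigl(0,\ c_0(Y_1^++Y_1^-),\ 0,\ 0\bigr),
\]
where each coordinate of $Y^+$ and of $Y^-$ is a uniform limit on $X_\gamma$ of admissible formulas with $O(t)$ leaves. The implied constant is absolute.
\end{lemma}

\begin{proof}
We claim that for each integer $0\le k\le C$ there are integers $k_1,k_2$ and $k_3\le k_4$ such that, on integer matrices,
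\begin{equation}
\label{eq:split}
\one[c\ge k]=\Theta_k^-+\Theta_k^+,\qquad
\Theta_k^-=\one[v^-\ge k_1],\qquad
\Theta_k^+=\one[u^+=k_2]\,\one[k_3\le v^+\le k_4].
\end{equation}
Sums of at most $n$ powers of $n+1$ are ordered lexicographically by their decreasing lists of terms. Since $v^-$ is the sum of the $n-H$ largest terms, it is a nondecreasing function of $c$. It also determines $u^+$, because $H\le n-H$.

Let $\mu$ be an integer matrix with the least code that is at least $k$. Let $\bar c$ be the largest code of an integer matrix whose value of $v^-$ is $v^-(\mu)$. The condition $c(a)\ge k$ splits into two disjoint cases: $v^-(a)>v^-(\mu)$, or $c(\mu)\le c(a)\le\bar c$. The second case implies $u^+(a)=u^+(\mu)$. Hence \eqref{eq:split} holds with
\[
k_1=v^-(\mu)+1,\qquad k_2=u^+(\mu),\qquad k_3=c(\mu)-k_2,\qquad k_4=\bar c-k_2 .
\]

Let $\ramp(s)=\min(1,\max(0,3s))$ and $w_r=\eta^r\ramp(\sigma_r)$. These weights satisfy \eqref{eq:sharp}, and $W>0$ by \eqref{eq:some}. The function $h_k(s)=\ramp(k-s)-\ramp(k-1-s)$ is supported on $[k-\frac43,k]$. With $q=\lfloor r/2\rfloor$, define
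\begin{equation}
\label{eq:wpm}
w_r^\pm=\eta^r\sum_{k=0}^Ch_k(\tau_q-o_r)\,\Theta_k^\pm(a_q(x)).
\end{equation}
If $\tau_q<C+1$, then $a_q(x)$ is an integer matrix, and telescoping gives $w_r=w_r^++w_r^-$. If $\tau_q=C+1$, then $w_r$ and all the factors $h_k(\tau_q-o_r)$ vanish, so the same identity holds. Define $Y^\pm$ by \eqref{eq:Y}, with $w_r^\pm$ in place of $w_r$ and $c_q-c_0$ in place of $c_q$. This gives the stated decomposition.

It remains to approximate \eqref{eq:wpm} with $O(1)$ leaves. For $k$ of one parity, the supports of the $h_k$ are disjoint closed intervals. So there are four continuous functions of $\tau_q$ that equal the parameters $k_1,\dots,k_4$ whenever $h_k(\tau_q-o_r)\ne0$. The terms of this parity then combine into a single test $\Theta^\pm$ with these variable parameters, multiplied by a continuous function of $\tau_q$.

Wherever that multiplier is nonzero, all arguments of the test are integers. Uniformly over integers $u,v,j$,
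\[
\one[v\ge j]=\lim_{\lambda\to\infty}\frac{e^{\lambda v}}{e^{\lambda v}+e^{\lambda(j-1/2)}},
\qquad\quad
\one[u=j]=\lim_{\lambda\to\infty}\frac1{1+\lambda(u-j)^2}.
\]
An interval test is a difference of two threshold tests. Substituting these expressions, with a common $\lambda$, gives the required formulas.
\end{proof}

The next lemma, modeled on \citet{kumar}, compresses a long sum into two products.

\begin{lemma}
\label{lem:pack}
Let $y,z_1,\dots,z_R$ be real linear forms, let $\alpha_1,\dots,\alpha_R\in\R$, and let $\ell\ge1$. Then $y^{\ell(R-1)}\sum_r\alpha_rz_r^\ell$ is a coefficientwise limit of differences of two products of $\ell R$ real linear forms in the span of $y,z_1,\dots,z_R$.
\end{lemma}

\begin{proof}
The binary form $P(y,z)=\prod_{i=1}^\ell(y+iz)$ has simple real roots. Fix $\xi>0$ so small that every $P(y,z)+\xi\alpha_rz^\ell$ still splits over $\R$. As $\delta\to0$,
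\[
\frac1{\xi\delta^\ell}\Bigl[\prod_{r=1}^R\bigl(P(y,\delta z_r)+\xi\alpha_r(\delta z_r)^\ell\bigr)-\prod_{r=1}^RP(y,\delta z_r)\Bigr]
\longrightarrow y^{\ell(R-1)}\sum_{r=1}^R\alpha_rz_r^\ell .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:four}
Let $F$ be an admissible formula with $m$ leaves. Put $\ell=2m+2t$ and $R=(18tm)^m2^\ell$. If $\ell R\le K$, then $F$ has width $4$ on $X_\gamma$.
\end{lemma}

\begin{proof}
Besides continuity, we use only two facts about $\chi$, $\psi_q$ and $\tau_q\ge0$.
\begin{itemize}
\item Every $x\in X_\gamma$ has at most $t$ rows with $\chi<1$.
\item On a row with $\chi>0$, all $\psi_q$ equal the same integer and all $\tau_q$ vanish.
\end{itemize}
Replacing $(\psi,\lambda)$ by $(-\psi,-\lambda)$ preserves these facts. It exchanges the two signs in \eqref{eq:leaves}, up to negating some leaves, which does not affect the counts below. So we treat the sign $+$.

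\medskip\noindent\emph{Step 1: splitting the rows.}
A \emph{split} is an ordered partition $(P,Z,Q)$ of $\{1,\dots,n\}$ with $|P|=K$, $|Z|=2t$ and $|Q|=n'=n-K-2t$. The hypothesis gives $K,n'\ge m$. A split is \emph{feasible} at $x$ if $\chi(x_i)>0$ for all $i\in P\cup Q$. Every $x\in X_\gamma$ has a feasible split. A feasible split is \emph{sorted} if
\[
\psi_0(x_i)\ge\psi_0(x_k)\ge\psi_0(x_j)\qquad\text{for all }i\in P,\ j\in Q,\text{ and all }k\in Z\text{ with }\chi(x_k)=1 .
\]
Associate with each split the data
\[
p=\sum_{i\in P}\psi_0(x_i),\qquad \nu=\prod_{j\in Q}e^{\lambda\psi_0(x_j)},\qquad z=(x_k)_{k\in Z}.
\]
These lie in a fixed compact set $\Omega\subset\R\times(0,\infty)\times I^{2t}$. Let $\tp_q(z)$ be the sum of the $t$ largest numbers $\psi_q(z_k)$.

In a sorted split, at least $t$ rows of $Z$ have $\chi=1$. Hence the $t$-th largest value of $\psi_q$ on $Z$ is at least every value on $Q$, and the $(t+1)$-st largest is at most every value on $P$. Also, every value on $P$ is at least every value on $Q$. Thus the $H$ largest values are those on $P$ together with the $t$ largest on $Z$, and
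\begin{equation}
\label{eq:local}
\begin{aligned}
u_q^+&=p+\tp_q(z),&
e^{\lambda v_q^+}&=\nu\,e^{-\lambda\tp_q(z)}\prod_ke^{\lambda\psi_q(z_k)},\\
c_q-c_0&=\sum_k(\psi_q-\psi_0)(z_k),\qquad&
\tau_q&=\max_k\tau_q(z_k).
\end{aligned}
\end{equation}
Substituting the right-hand sides into the formula gives a continuous function $\hat F$ on $\Omega$. It equals $F(x)$ on every sorted split.

\medskip\noindent\emph{Step 2: reduction to one quotient.}
A \emph{simple term of degree at most $j$} is a function $p^a\nu^b\prod_k\zeta(z_k)$ on $\Omega$, with integers $0\le a,b\le j$ and $\zeta\in C(I)$. A function has \emph{size $(j,S)$} if it is a uniform limit of quotients $A/B$, where $B>0$ and both $A$ and $B$ are linear combinations of at most $S$ such terms. Given functions of sizes $(j_1,S_1)$ and $(j_2,S_2)$, their sum, difference and product have size $(j_1+j_2,2S_1S_2)$. So does their quotient, if the divisor is positive.

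By \eqref{eq:limits}, the leaves $c_q-c_0$ and $h(\tau_q)$ have size $(0,2)$. For the other leaves, let
\[
\el(\zeta)=\sum_{Z'\subset Z,\ |Z'|=t}\ \prod_{k\in Z'}\zeta(z_k).
\]
This is the coefficient of $s^t$ in $\prod_k(1+s\zeta(z_k))$. By interpolation in $s$, it is a linear combination of $2t+1$ simple terms of degree $0$. For every real $\alpha$, the first limit in \eqref{eq:limits}, applied to the sums of $\psi_q$ over the sets $Z'$, gives
\[
e^{\alpha\tp_q}=\lim_{\beta\to\infty}\frac{\el(e^{(\beta+\alpha)\psi_q})}{\el(e^{\beta\psi_q})}.
\]
Moreover, $\tp_q=\lim_{\alpha\to0}(e^{\alpha\tp_q}-1)/\alpha$. The first two expressions in \eqref{eq:local} therefore have size $(1,3(2t+1))$.

Every leaf thus has size $(1,9t)$. By induction on the tree, $\hat F$ has size $(m,\frac12(18t)^m)$. Given $\delta>0$, fix corresponding $A$ and $B>0$ with $|A/B-\hat F|\le\delta$ on $\Omega$.

\medskip\noindent\emph{Step 3: averaging over splits.}
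A permanent is symmetric and multilinear in the functions $\phi_j$. It therefore extends linearly to the symmetric algebra of the vector space $C(I)$. Write $\gen\phi$ for $\phi$ regarded as a linear form in this algebra. For an index set $D$ of size $k$, put
\[
\per_D\bigl[\gen{\phi_1}\cdots\gen{\phi_k}\bigr]=\sum_{\text{bijections }g:\{1,\dots,k\}\to D}\ \prod_{j=1}^k\phi_j(x_{g(j)}).
\]
We omit $D$ when $D=\{1,\dots,n\}$. Channels are then exactly the images under $\per$ of products of $n$ linear forms.

For $\Lambda>1$, let $y=\gen{\chi\Lambda^{2\psi_0}}$ and $y_j=\gen{\chi e^{j\lambda\psi_0}}$. Give a split the weight
\[
\omega=\prod_{i\in P}\chi(x_i)\Lambda^{2\psi_0(x_i)}\cdot\prod_{k\in Z}\Lambda^{\psi_0(x_k)}\cdot\per_Q[y_1\cdots y_{n'}].
\]
The last factor is $\prod_{j\in Q}\chi(x_j)$ times a quantity bounded above and below by positive constants independent of $x$ and $\Lambda$. So $\omega$ is positive on feasible splits and zero on the others.

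Suppose that a feasible split is not sorted. Exchange an offending row of $Z$, which has $\chi=1$, with the row of $P$ or $Q$ that violates the order. The product of the factors $\chi$ does not decrease. The exponent of $\Lambda$ increases by at least $1$, because both values of $\psi_0$ are integers. Hence the unsorted splits carry a fraction $O(1/\Lambda)$ of the total weight, uniformly on $X_\gamma$.

Put $\mathcal A=\sum\omega A(p,\nu,z)$ and $\mathcal B=\sum\omega B(p,\nu,z)$, where the sums run over all splits. Then $\mathcal B>0$, and $\mathcal A/\mathcal B$ is an average of values of $A/B$ with weights $\omega B$. On $\Omega$, the functions $A$, $B$ and $1/B$ are bounded and do not depend on $\Lambda$. We can therefore fix $\Lambda$ so large that
\[
|\mathcal A/\mathcal B-F|\le2\delta\qquad\text{on }X_\gamma .
\]
It remains to show that $\mathcal A$ and $\mathcal B$ have width $2$.

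\medskip\noindent\emph{Step 4: two permanents for each sum.}
For forms $F_1,F_2,F_3$ of degrees $K,2t,n'$, the Laplace expansion reads
\begin{equation}
\label{eq:laplace}
\per[F_1F_2F_3]=\sum_{(P,Z,Q)}\per_P[F_1]\,\per_Z[F_2]\,\per_Q[F_3].
\end{equation}
Multiply $\omega$ by a simple term with $a,b\le m$. The result is the product of the following three expressions:
\begin{align*}
p^a\prod_{i\in P}\chi(x_i)\Lambda^{2\psi_0(x_i)}
&=\sum_\pi\frac1{(K-|\pi|)!}\per_P\Bigl[y^{K-|\pi|}\prod_{D\in\pi}\gen{\chi\Lambda^{2\psi_0}\psi_0^{|D|}}\Bigr],\\
\prod_{k\in Z}\Lambda^{\psi_0(x_k)}\zeta(x_k)
&=\frac1{(2t)!}\per_Z\bigl[\gen{\Lambda^{\psi_0}\zeta}^{2t}\bigr],\\
\nu^b\per_Q[y_1\cdots y_{n'}]
&=\per_Q[y_{b+1}\cdots y_{b+n'}].
\end{align*}
In the first line, $\pi$ runs over the at most $m^m$ set partitions of $\{1,\dots,a\}$. That identity follows by expanding $p^a$ and grouping equal indices. The last line shows that multiplying by $\nu^b$, which involves all rows of $Q$, replaces only $b$ of the linear factors.

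By \eqref{eq:laplace}, $\mathcal A$ is the image under $\per$ of a linear combination of at most $(18tm)^m$ products of linear forms. Each of these products contains the factor $y^{K-m}\Pi$, where $\Pi=y_{m+1}\cdots y_{n'}$, and has exactly $\ell=2m+2t$ further linear factors. By polarization, a product of $\ell$ linear forms is a linear combination of $2^\ell$ $\ell$-th powers of linear forms. Therefore
\[
\mathcal A=\per\Bigl[\Pi\,y^{K-m}\sum_{r=1}^R\alpha_r\gen{\varphi_r}^\ell\Bigr]
\]
for some $\alpha_r\in\R$ and $\varphi_r\in C(I)$.

Since $K-m\ge\ell(R-1)$, Lemma~\ref{lem:pack} shows that the form in brackets is a limit of differences of two products of $n$ linear forms. The limit is taken in a fixed finite-dimensional space, on which $\per$ is continuous into $C(X)$. So $\mathcal A$ is a uniform limit of differences of two channels, and the same argument applies to $\mathcal B$. Hence $\mathcal A/\mathcal B$ has width $4$ on $X_\gamma$. Letting $\delta\to0$ proves the lemma.
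\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Sn}]
The formulas of Lemma~\ref{lem:formula} have $m=O(t)$ leaves, so $\ell R\le(2t)^{O(t)}$ in Lemma~\ref{lem:four}. For a large absolute constant $\kappa$, the condition $n\ge(2t)^{\kappa t}$ gives both $\ell R\le K$ and $H\le n/2$.

Each of the eight coordinates of $Y^+$ and $Y^-$ then has width $4$ on $X_\gamma$, and $c_0=\sum_i\psi_0(x_i)$ has width $1$. Thus $\rho(Y)$ has width $33$. It is within $2\epsilon$ of $f$ by Lemma~\ref{lem:decode}. Lemma~\ref{lem:glue} gives a function of width $34J$ within $3\epsilon$ of $f$ on $X$. Since $f$ and $\epsilon$ were arbitrary, $M(S_n,d)\le34J$.

For large $n$, we may take $t$ to be the integer part of a small constant multiple of $\log n/\log\log n$. The remaining values of $n$ are covered by \eqref{eq:2nd}.
\end{proof}

For scalar inputs, the bound extends to the alternating group.

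\begin{corollary}
$M(A_n,1)\le4M(S_n,1)+2=O(n\log\log n/\log n)$.
\end{corollary}

\begin{proof}
An $S_n$-channel is a sum of two $A_n$-channels, and the Vandermonde determinant $\Delta$ is a difference of two. Write an $A_n$-invariant function as $f_0+f_1$, with $f_0$ symmetric and $f_1$ antisymmetric. The function $f_1$ vanishes wherever $\Delta$ does. It is therefore the uniform limit of $\Delta f_\delta$ as $\delta\downarrow0$, where $f_\delta=f_1\Delta/(\Delta^2+\delta)$ is continuous and symmetric. Each of $f_0$ and $f_\delta$ has width $2M(S_n,1)$ in the $A_n$-network.
\end{proof}

\subsection{Analysis of the Necessary Width}
\label{sec:lower}

For $B\subset\{1,\dots,n\}$, let $G_B$ be the subgroup of $G$ that fixes every point outside $B$.

\begin{proposition}
\label{prop:lower}
Let $G\le S_n$.
\begin{enumerate}
\item[(a)] For every nonempty proper subset $B$, we have $M(G,d)\ge d|B|/k_B$, where $k_B=[G:G_B\times G_{B^c}]$.
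\item[(b)] For every $R$, some continuous $G$-invariant function does not have type $(1,R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
As in \citet{syed}, choose disjoint closed cubes $I_1,\dots,I_n\subset I$. Distinct points of $\prod_iI_i$ lie in distinct orbits. So every continuous function on a compact subset of this product extends to an invariant function on $X$.

(a) Write $x=(y,z)$, where $y$ consists of the rows in $B$, and put $D=d|B|$. Choose a ball of radius $r$ and center $y_0$ in $\prod_{i\in B}I_i$. Let $f(y,z)=(y-y_0)\cdot h(z)$, where $h$ is continuous and takes every standard basis vector of $\R^D$ as a value.

The part of the sum \eqref{eq:channel} over one coset $(G_B\times G_{B^c})g$ is a function of $y$ times a function of $z$. A network with $M$ channels therefore depends on $y$ only through $k_BM$ continuous real functions. If $k_BM<D$, the Borsuk--Ulam theorem gives a vector $e$ of length $r$ such that all these functions agree at $y_0+e$ and $y_0-e$. The network then agrees at $(y_0+e,z)$ and $(y_0-e,z)$ for every $z$. Its uniform error is at least $\|e\|_\infty\ge r/\sqrt D$.

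(b) This is a standard sign-rank argument. Let $x_1$ and $x_2$ range over segments in $I_1$ and $I_2$, and fix the other rows in their cubes. Put $k=R|G|+2$. In the interior of the resulting square choose a $k\times2^k$ grid, and label it with signs so that its columns show all sign vectors. Any real matrix with these signs has rank $k$: a linear relation between the rows would fail in a column whose signs match its coefficients.

Choose disjoint polygonal arcs in the open square, one through the positive grid points and one through the negative ones. This is possible because an arc does not disconnect the open square. Let $f$ equal $1$ on the first arc and $-1$ on the second.

Suppose that $E$ is a sum of $R$ channels and $|f_{out}\circ E-f|<1$. Then $E$ maps the two arcs to disjoint compact intervals. For some constant $\theta$, either $E-\theta$ or $\theta-E$ has the prescribed signs on the grid. This matrix has rank at most $R|G|+1<k$, a contradiction.
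\end{proof}

Part (a) gives $M(G,d)\ge(n-1)d$ whenever $G$ fixes a point. It gives $nd/2$ for $S_k\times S_{n-k}$ with $0<k<n$, and $nd/4$ for the transitive group $S_{n/2}\wr S_2$. Together with \eqref{eq:2nd}, this shows that $M(G,d)=\Theta(nd)$ for these groups. Proposition~\ref{prop:Sn} therefore cannot hold for all subgroups, or even for all transitive ones.

\section{Discussion and Conclusion}
\label{sec:conc}

Neither the number of generating invariants nor the dimension of the orbit space is a lower bound for the width of a universal sum-product network. For the symmetric group, $o(nd)$ channels suffice, whereas Deep Sets need at least $d(n-1)$ latent coordinates \citep{syed}. For an arbitrary subgroup, the perceptron can work from four sums of a bounded number of channels.

These results concern uniform approximation of scalar targets. With $n_{out}$ outputs, our bounds are multiplied by $n_{out}$. The constructions use very large and very small weights, and we do not bound the sizes of the perceptrons that realize $\phi_j$ and $f_{out}$. The constants in Proposition~\ref{prop:Sn} make it better than \eqref{eq:2nd} only for very large $n$. Proposition~\ref{prop:allG} reduces the number of perceptron inputs at the cost of more channels.

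Several gaps remain. Our lower bound for $M(S_n,d)$ is only $d(n-1)/n$, so its true order is open. We do not know whether cyclic or dihedral groups admit $o(nd)$ channels. Finally, the least number of perceptron inputs that suffices with a bounded number of channels lies between two and four, and we have not determined it.

\end{document}
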